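# STABILITY AND INTERNAL CONSISTENCY IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the exponential weight algorithm has bounded external regret and is a Lipschitz function of the cumulative payoff $S_t$. We ask whether internal consistency is compatible with such a dependence on the data. Call an algorithm stable if a uniform perturbation of size $\varepsilon$ of the path $S$ changes its mixed action by at most $\varepsilon$, on time average. With at least three actions, the least internal regret of a stable algorithm on $[0,T]$ lies between $c\log T$ and $C\log^{10}T$. By contrast, the exponential procedure based on invariant measures can amplify a perturbation by $e^{cT}$. If regret must be controlled on every time interval, the optimal order becomes $\sqrt T$, up to logarithms.

## 1. Presentation

Sorin (2009) obtains discrete time regret bounds by comparison with a continuous time algorithm. For external regret this gives the right rate $1/\sqrt n$. The reason is that discretizing moves the path of cumulative payoffs very little in the uniform norm, so that the exponential weights move very little too. For internal regret the comparison goes through Gronwall's lemma, loses a factor exponential in the horizon, and gives $1/\log n$.

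We ask whether this loss is due to the proof, to the procedure, or to internal consistency itself. It is a real feature of the procedure. Internal consistency forces a loss as well, but only a power of a logarithm.

There are $K$ actions. Let $E$ be the set of the $d=K(K-1)$ ordered pairs $e=(k,\ell)$ with $k\ne\ell$. A *process* is a measurable map $X:[0,T]\to[0,1]^K$, and $S_t=\int_0^tX_s\,ds$. An *algorithm* associates to each process a measurable path $p_t(X)\in\Delta(K)$, where $p_t$ depends only on the restriction of $S$ to $[0,t]$. Put
$$R_t^{k\ell}=\int_0^tp_s^k\,(X_s^\ell-X_s^k)\,ds .$$
The *internal regret* of the algorithm is the supremum of $R^e_t$ over all processes, all $e\in E$ and all $t\le T$.

**Definition**

An algorithm is *$L$-stable* if, for all processes $X,X'$ and all $0<t\le T$,
$$\frac1t\int_0^t\|p_s(X)-p_s(X')\|_1\,ds\le L\,\sup_{s\le t}\|S_s-S'_s\|_\infty .$$

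The exponential weights $p_t^k\propto\exp(LS_t^k)$ are $L$-stable and have external regret at most $(\log K)/L$ on every horizon. For $K=2$ this also bounds their internal regret. In what follows $c$ and $C$ are positive constants depending only on $K$.

**Theorem 1.1.** *Let $K\ge3$ and let $r(L,T)$ be the infimum of the internal regret over $L$-stable algorithms on $[0,T]$. For $LT$ large enough,*
$$c\,\frac{\log (LT)}L\le r(L,T)\le C\,\frac{\log^{10}(LT)}L .$$

The difficulty in the upper bound is that $R$ is an integral of area type. Small fast loops of $S$ are almost invisible in the uniform norm, yet their effects on $R$ add up. A stable algorithm must therefore control its regret while reacting only weakly to part of it.

Section 2 deduces discrete time results from stability. Section 3 proves the instability of the invariant measure procedure and the lower bound. Section 4 contains the main tool, which replaces a strategy that looks one step ahead by a stable one that does not. Section 5 proves the upper bound. Extensions are in Section 6, and Section 7 discusses related work and what remains open.

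## 2. Stability and discrete time

**Proposition 2.1.** *An $L$-stable algorithm on $[0,T]$ with internal regret $r$ induces, for each $n$, a strategy $q_m=q_m(X_1,\dots,X_{m-1})$ such that*
$$\frac1n\sum_{m=1}^nq_m^k(X_m^\ell-X_m^k)\le\frac rT+\frac{LT}n$$
*and, for any two payoff sequences,*
$$\frac1n\sum_{m=1}^n\|q_m-q'_m\|_1\le\frac{LT}n\max_{m\le n}\Big\|\sum_{i\le m}(X_i-X'_i)\Big\|_\infty .$$

**Proof**

Let $\delta=T/n$. On the $m$-th interval of length $\delta$ put $Y_t=X_m$ and $\hat Y_t=X_{m-1}$, with $X_0=0$. Let $q_m$ be the mean of $p_t(\hat Y)$ on this interval. The primitives of $Y$ and $\hat Y$ differ by at most $\delta$, hence
$$\delta\sum_mq_m^k(X_m^\ell-X_m^k)=\int_0^Tp^k_t(\hat Y)(Y_t^\ell-Y_t^k)\,dt\le r+L\delta T .$$
The second inequality is the definition of stability applied to $\hat Y$ and $\hat Y'$. ∎

**Remark**

Take $L=1$ and $T=\sqrt n$. Theorem 1.1 gives average internal regret $O(\log^{10}n/\sqrt n)$. Any delay, reordering or rounding of the payoffs that moves the partial sums by at most $D$ changes the play by at most $D/\sqrt n$ on average. This is the bound satisfied by exponential weights with parameter $1/\sqrt n$.

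## 3. Two obstructions

### 3.1 The invariant measure procedure

The procedure of Sorin (2009, Section 5.2) plays the invariant probability $\mu$ of the rates $w_{k\ell}=\exp R^{k\ell}$:
$$\dot R^{k\ell}=\mu^k(X^\ell-X^k),\qquad \mu^k\sum_{\ell\ne k}w_{k\ell}=\sum_{\ell\neq k}\mu^\ell w_{\ell k},\qquad R_0=0 .$$

**Proposition 3.1.** *For $K=4$ and $T$ large, this procedure is not $e^{cT}$-stable on $[0,T]$.*

**Proof**

We may use any bounded input, since translating it and slowing it down by a fixed factor brings it into the interior of $[0,1]^4$. Note also that running $-X$ backwards retraces a trajectory. We construct an unstable periodic orbit.

*An invariant plane.* Take $X=(0,0,1+b_t,1-b_t)$ on $[0,1]$. The solution is symmetric in actions 1 and 2, and $w_{12}=w_{21}=1$. Consider infinitesimal variations of the state with $\delta R^{1m}=-\delta R^{2m}=h_m$ for $m=3,4$, all other entries being zero. By symmetry $\delta\mu^3=\delta\mu^4=0$, so the linearized flow preserves this plane. The balance equation at action 1 gives
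$$\frac{\delta\mu^1}{\mu^1}=-\frac{w_{13}h_3+w_{14}h_4}{2+w_{13}+w_{14}},\qquad \dot h_m=\frac{\delta\mu^1}{\mu^1}\,\dot R^{1m}.\tag{1}$$
Let $G$ be the matrix of $h(0)\mapsto h(1)$ in the coordinates $h_\pm=(h_3\pm h_4)/2$.

*Dependence on $b$.* For $b=0$ write $x=w_{13}$ and $y=w_{31}$. Then $y=2-x$, $\mu^1=y/4$, $\mu^3=x/4$, $\dot x=xy/4$, and $G=\mathrm{diag}(2/(1+x_1),1)$. For general $b$ put
$$2\alpha=R^{34}-R^{43},\qquad2\beta=R^{31}-R^{41},\qquad2\gamma=R^{13}-R^{14}.$$
To first order in $b$, using the balance equation at action 3,
$$\dot\alpha=-\frac{xb}2,\qquad\dot\gamma=\frac{yb}4,\qquad\dot\beta=-\frac{xb}4-\frac{x(y\gamma-y\beta-\alpha)}{4(1+y)} .$$
Hence $Q=(1+y)\beta-y\gamma+\alpha\log y$ satisfies $\dot Q=-(2+y+2x\log y)\,b/4$. To the same order (1) reads
$$dh_+=-\frac{h_++\gamma h_-}{1+x}\,dx,\qquad dh_-=-\frac{x\,h_+}{1+x}\,d\gamma,$$
so that
$$G_{+-}=-\int_0^1\frac{x_1-x}{1+x_1}\,d\gamma,\qquad G_{-+}=-\int_0^1\frac{2x}{(1+x)^2}\,d\gamma .$$
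Up to nonzero factors, the derivatives of $\alpha_1,\gamma_1,Q_1,G_{+-},G_{-+}$ at $b=0$ are thus the integrals of $b$ against
$$x,\qquad y,\qquad2+y+2x\log y,\qquad(x_1-x)y,\qquad xy/(1+x)^2 .$$
These functions of $x$ are linearly independent. By the inverse function theorem, some small $b$ gives $\alpha_1=\beta_1=\gamma_1=0$ and a matrix $G$ with positive entries.

*The orbit.* For this $b$ the state at time 1 is symmetric in actions 3 and 4. Exchange these two actions in $X$ and run $-X$ backwards. The state returns to $0$. Over this period $h$ is multiplied by $H=(DGD)^{-1}G$, where $D=\mathrm{diag}(1,-1)$. The entries of $H$ are positive and
$$H_{++}=\frac{G_{++}G_{--}+G_{+-}G_{-+}}{G_{++}G_{--}-G_{+-}G_{-+}}>1 .$$

*The perturbation.* Run the input with $b=0$ and then retrace it. By the independence of the first three functions above, a variation of $b$ produces any prescribed variation of $(\alpha,\beta,\gamma)$ at time 1, hence also upon return to $R=0$. Prescribe $(0,1,0)$ and exchange the roles of $\{1,2\}$ and $\{3,4\}$. We get a variation of the input which produces $(h_+,h_-)=(1,0)$ at $R=0$.

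Follow this by $n$ periods and then by one unit of time with $X=0$. During this last unit (1) gives $|\delta\mu^1|\ge H_{++}^n/8$, and the total duration is $O(n)$. ∎

### 3.2 Arbitrary algorithms

**Proposition 3.2.** *The lower bound of Theorem 1.1 holds.*

**Proof**

Consider an $L$-stable algorithm with internal regret $r$, and let $\rho=\max(r,1/L)$. We may assume $L\rho\le\log(LT)$. Put $t_0=0$ and $t_i=9^iK\rho$, and let $N$ be the largest integer with $t_{2N}\le T$. Then $N\ge c\log(LT)$. Phase $i$ is the interval $(t_{i-1},t_i]$, of length $h_i$.

Let every action $k<K$ have payoff $1/2$. Let action $K$ have payoff 0 in odd phases and 1 in even phases. Write $P=1-p^K$. In an odd phase $R^{K1}$ grows at rate $(1-P)/2$, and in an even phase $\sum_{k<K}R^{kK}$ grows at rate $P/2$. In both cases the increase over phase $i$ is at most $K\rho+t_{i-1}/2\le h_i/8$. So the mean of $P$ is at least $3/4$ in odd phases and at most $1/4$ in even ones.

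Let $g=(-1)^{i+1}/h_i$ in phase $i\le2N$, and $g=0$ afterwards. Then $\int Pg\ge N/2$, so that $\int p^kg\ge N/(2K)$ for some $k<K$.

Since $K\ge3$ there is another action $\ell<K$. Define $X'$ by adding $\varepsilon g$ to its payoff, with $\varepsilon=1/(9KL)$. This is a process, and its cumulative payoff stays within $\varepsilon$ of $S$. By stability,
$$\int|p^k(X')-p^k(X)|\,|g|\le L\varepsilon\sum_{i\le2N}\frac{t_i}{h_i}\le\frac94L\varepsilon N=\frac N{4K}.$$
Therefore
$$r\ge R_T^{k\ell}(X')=\varepsilon\int p^k(X')\,g\ge\frac N{36K^2L}.\tag{2}$$
∎

## 4. Removing anticipation

**Notation**

The Euclidean norm is $|\cdot|$. For a path $x$ and an interval $I=(a,b]$, write $x(I)=x_b-x_a$. Fix $T\ge2$ and put
$$J=\lceil2\log_2(2KT)\rceil,\qquad\eta=\frac1{2J}.$$

The data of this section are:

- a path $x:[0,\tau]\to\mathbb R^d$ with speed at most $K$, where $\tau\le T$;
- a finite partition $\mathcal P_0$ of $(0,\tau]$ into intervals $(a,b]$, on each of which $x$ has diameter at most 1;
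- real *labels* $v_I$, $I\in\mathcal P_0$, with $\sum v_I^2\le1/4$.

Think of $v_I$ as a position that one would like to have held during $I$, but which is revealed only at the end of $I$. We want to reproduce the vector $\sum v_I\,x(I)$ without anticipating.

**Definition**

For $j=1,\dots,J$, obtain $\mathcal P_j$ by cutting the intervals of $\mathcal P_{j-1}$ at the multiples of $T2^{-j}$. Each interval is cut at most once. *Level $j$* starts with the state $w=0\in\mathbb R^d$ and reads the intervals $I\in\mathcal P_{j-1}$ in chronological order. An interval which is not cut keeps its label. If $I$ is cut into $I'$ followed by $I''$, put
$$y=x(I'),\qquad a=\langle w,y\rangle,\qquad v_{I'}=a,\qquad v_{I''}=v_I-a,$$
and replace $w$ by
$$w^+=w+\eta\,(v_I-a)\,y .$$
Let $u_j$ equal $a$ on each such $I''$, and 0 elsewhere. The output is $u=\sum_{j}u_j$.

The function $u$ is linear in the labels. By induction on $j$, each label is known at the right end of its interval. Hence $u(t)$ depends only on the path before $t$ and on the intervals of $\mathcal P_0$ that end before $t$, with their labels. In particular $u$ is unchanged on $(0,t]$ if the data are *truncated at $t$*, that is, cut off at $t$ with label 0 on the last interval.

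**Proposition 4.1.**

*(i) $|u(t)|\le1$ for all $t$.*

*(ii) $\big|\int_0^\tau u\,dx-\sum_{I\in\mathcal P_0}v_I\,x(I)\big|\le2J$.*

*(iii) Let $x'$ be another path satisfying the same assumptions, with the same partition and labels. If $|x(I)-x'(I)|\le\varepsilon$ for every interval $I$, then $\int_0^\tau|u-u'|\,dt\le15J\varepsilon\tau$.*

**Proof**

Expanding $|w^+|^2$ gives
$$\frac{|w^+|^2}\eta+a^2+(1-\eta|y|^2)(v_I-a)^2=\frac{|w|^2}\eta+v_I^2 .\tag{3}$$
Let $A_j$ be the Euclidean norm of the labels of $\mathcal P_j$, and $w_j$ the final state of level $j$. Since $|y|\le1$, summing (3) yields
$$|w_j|^2/\eta+(1-\eta)A_j^2\le A_{j-1}^2 .$$
Multiply by $(1-\eta)^{j-1}$, sum over $j$ and use $(1-\eta)^J\ge1/2$. We obtain $A_j\le1$ and $\sum_j|w_j|^2\le\eta/2$, hence $\sum_j|w_j|\le1/2$. Partial sums of (3) show that $|w|\le1$ at all times.

(i) Truncate at $t$. Level $j$ subtracts $u_j(t)$ from the label of the last interval. The last label of $\mathcal P_J$ is thus $-u(t)$, and $|u(t)|\le A_J\le1$.

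(ii) For an interval which is cut,
$$v_I\,x(I)=v_{I'}\,x(I')+v_{I''}\,x(I'')+a\,x(I'')+(w^+-w)/\eta .$$
Summing over intervals and levels,
$$\sum_{\mathcal P_0}v_I\,x(I)=\int_0^\tau u\,dx+\sum_j\frac{w_j}\eta+\sum_{\mathcal P_J}v_I\,x(I).$$
The second term has norm at most $J$. The third has norm at most 1, because $A_J\le1$ and $\sum_{\mathcal P_J}|x(I)|^2\le K^2T^22^{-J}\le1$.

(iii) The assumptions hold along the segment from $x$ to $x'$. Denote by $\partial$ the derivative along this segment, so that $|\partial y|\le\varepsilon$. Let $B_j$ be the Euclidean norm of $(\partial v_I)_{I\in\mathcal P_j}$, with $B_0=0$. Level $j$ makes $n_j\le2^j\tau/T$ cuts. At a cut put
$$\beta=\langle w,\partial y\rangle,\qquad\hat v=\partial v_I-\beta,\qquad\hat a=\langle\partial w,y\rangle .$$
Then $|\beta|\le\varepsilon$ and
$$\partial v_{I'}=\hat a+\beta,\qquad\partial v_{I''}=\hat v-\hat a,\qquad\partial w^+=\partial w+\eta(\hat v-\hat a)y+\omega,$$
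where $\omega=\eta\,v_{I''}\,\partial y$. Apart from the term $\beta$ in $\partial v_{I'}$, these are the equations of level $j$ itself, run on the labels $\hat v$, with impulses $\omega$ added to the state.

This system is linear. Apply (3) separately to its response to the labels and to its response to each impulse. We get
$$B_j\le(1-\eta)^{-1/2}\Big(B_{j-1}+\varepsilon\sqrt{n_j}+\sum\frac{|\omega|}{\sqrt\eta}\Big)+\varepsilon\sqrt{n_j}.$$
By Cauchy–Schwarz, $\sum|\omega|/\sqrt\eta\le\varepsilon A_j\sqrt{n_j}\le\varepsilon\sqrt{n_j}$. Hence
$$B_j\le3\sqrt2\,\varepsilon\sum_{i\le j}\sqrt{n_i}\le15\,\varepsilon\sqrt{2^j\tau/T}.$$
Now $\partial u_j=\partial v_{I'}$ on $I''$, whose length is at most $T2^{-j}$. So $\int_0^\tau(\partial u_j)^2\le(15\varepsilon)^2\tau$, and $\int_0^\tau|\partial u_j|\le15\varepsilon\tau$. Sum over $j$ and integrate along the segment. ∎

## 5. A stable algorithm

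We first show that, starting from an invariant measure, one step of anticipation yields a gain comparable to every weighted regret of that step. For $y\in\mathbb R^E$ write $z^k(y)=\sum_{\ell\ne k}y^{k\ell}$.

**Lemma 5.1.** *Let $\mu$ be the invariant probability of positive rates $(\pi^e)_{e\in E}$. Let $s\in\mathbb R^K$ and $y^{k\ell}=\mu^k\pi^{k\ell}(s^\ell-s^k)$. Then*
$$\sum_ey^e=0\qquad\text{and}\qquad\max_e|y^e|\le\sum_k|z^k(y)| .$$

**Proof**

The equality expresses invariance. Fix $(k,\ell)$. Changing $s$ into $-s$ if needed, assume $s^\ell\ge s^k$. Let $U=\{m:s^m\le s^k\}$ and $g^m=\min(s^m,s^k)$. Applying the equality to $g$ gives
$$\sum_{m\in U}z^m(y)=\sum_{m\neq n}\mu^m\pi^{mn}\big[\mathbf 1_{m\in U}(s^n-s^m)-(g^n-g^m)\big].$$
The bracket is $s^n-g^n$ if $m\in U$, and $s^k-g^n$ otherwise. All terms are thus nonnegative, and the term $(k,\ell)$ equals $y^{k\ell}$. ∎

**Definition**

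Put
$$M=144KdJ,\qquad N=M^2,\qquad\kappa=J/N,\qquad\lambda=4N^2/J .$$
We define a random procedure. Time is divided into *epochs* of $N$ *steps* each, the last epoch being truncated at $T$. Each $e\in E$ has a *budget* $b^e\ge\lambda$, initially equal to $\lambda$. An epoch runs as follows.

1. Put $\pi^e=\lambda/b^e\le1$ and let $\mu$ be the invariant probability of $\pi$. During the epoch let $x_t^{k\ell}=\mu^k\pi^{k\ell}(S_t^\ell-S_t^k)$.

2. A step begun at time $s$ is tested at each later multiple $t$ of $T2^{-J}$. It ends there with probability
$$q=\min\big(1,\;2^{16J(|x_t-x_s|-3/8)}\big).$$

3. When a step $I$ ends, draw $\xi_I$ uniformly in $x(I)+[-\kappa,\kappa]^E$. For each action $k$ give $I$ the label
$$v_I^k=-\frac1{4M}\Big(\operatorname{sgn}z^k(\xi_I)-\sum_m\mu^m\operatorname{sgn}z^m(\xi_I)\Big).$$

4. Play $p_t^k=\mu^k(1+u^k(t))$. Here $u^k$ is the output of Section 4 for the path $x$, the partition into steps and the labels $v^k_I$, time being counted from the start of the epoch.

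5. After $N$ steps compute, for each $e=(k,\ell)$,
$$Y^e=\sum_I(1+v_I^k)\,\xi_I^e+4J,$$
and replace $b^e$ by $\max\big(\lambda,\;b^e(1-Y^e/\lambda)\big)$.

The assumptions of Section 4 hold. The speed of $x$ is at most $K$, so $x$ moves by at most $1/8$ between two tests. During a step it therefore stays within $1/2$ of its initial value. Moreover $\sum_I(v_I^k)^2\le N/(2M)^2=1/4$. By linearity $\sum_k\mu^ku^k=0$, so Proposition 4.1(i) gives $p_t\in\Delta(K)$.

The algorithm is the deterministic map $\bar p_t(X)=\mathbb E\,p_t$.

**Proposition 5.2.** *The internal regret of $\bar p$ is at most $CJ^4$. For every process, the expected number of steps is at most $CJ^5$.*

**Proof**

Consider a complete epoch. Let $\Delta R^e$ be the increase of the regret of $p$ over it, and put $Z^e=\sum_I(1+v_I^k)\,x^e(I)$. Since $\pi^e\Delta R^e=\int(1+u^k)\,dx^e$, Proposition 4.1(ii) and $2N\kappa=2J$ give
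$$\pi^e\Delta R^e\le Z^e+2J\le Y^e\le Z^e+6J .\tag{4}$$
Also $|Z^e|\le N$, hence $|Y^e|\le2N\le\lambda/2$.

By (4), $b^e(1-Y^e/\lambda)\le b^e-\Delta R^e$. A budget thus increases by at most the duration of the epoch, so that always
$$\Phi:=\sum_e\log(b^e/\lambda)\le d\log(1+T)\le dJ .\tag{5}$$
Call *subsidy* the amount added to a budget by taking the maximum with $\lambda$. At the start of every epoch, $R^e+b^e$ is at most $\lambda$ plus the total of the past subsidies.

Within an epoch, Proposition 4.1(ii) for truncated data shows that $\pi^eR^e$ never rises by more than $N+2J\le\lambda$ above its initial value. Thus $R^e$ rises by at most $b^e$, and at all times
$$R_t^e\le\lambda+\text{total subsidy}.\tag{6}$$

Let $\Omega$ be the event that every completed step satisfies $|x(I)|\ge1/4$. There are $2^J$ tests, and $q\le2^{-2J}$ whenever $|x_t-x_s|\le1/4$. Hence $\mathbb P(\Omega^c)\le2^{-J}$.

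On $\Omega$, Lemma 5.1 gives $\sum_k|z^k(x(I))|\ge1/(4K)$ for each completed step. Using also $\sum_ex^e(I)=0$, we get for a complete epoch
$$\sum_eZ^e=-\frac1{4M}\sum_I\sum_k z^k(x(I))\operatorname{sgn}z^k(\xi_I)\le-\frac M4\Big(\frac1{4K}-2d\kappa\Big)\le-8dJ .$$
By (4), $\sum_eY^e\le-2dJ$. Since $\log(1-\theta)\ge-\theta-\theta^2$ for $|\theta|\le1/2$,
$$\sum_e\log(1-Y^e/\lambda)\ge\frac{2dJ}\lambda-\frac{4dN^2}{\lambda^2}=\frac{dJ}\lambda .$$
So each complete epoch raises $\Phi$ by at least $dJ/\lambda$. A subsidy $\theta$ raises it further by at least $\theta/\lambda$.

As $\Phi$ starts at 0, (5) shows that on $\Omega$ there are at most $\lambda$ complete epochs and the total subsidy is at most $\lambda dJ$. Outside $\Omega$, the regret is at most $T$ and there are at most $2^J$ steps.

Regret is linear in $p$, so by (6) the regret of $\bar p$ is at most $\lambda(1+dJ)+1$. The expected number of steps is at most $N(\lambda+1)+1$. Finally $N=O(J^2)$ and $\lambda=O(J^3)$. ∎

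**Proposition 5.3.** *The algorithm $\bar p$ is $CJ^6$-stable.*

**Proof**

Let $\sup_{s\le t}\|S_s-S'_s\|_\infty=\varepsilon$. The *record* of a run consists of the outcomes of the tests and the vectors $\xi_I$. It determines the steps, the labels, $\pi$ and $\mu$. As long as the records of the two runs agree, the increments of $x$ and $x'$ within an epoch differ by at most $\varepsilon'=4K\varepsilon$.

At a test, $\log q$ is $16J$-Lipschitz in the increment, hence $|q-q'|\le16J\varepsilon'(q+q')$. If both steps end, the laws of $\xi_I$ and $\xi_I'$ are within $d\varepsilon'/\kappa$ in total variation. We can therefore couple the runs so that the conditional probability of a first disagreement at this test is at most
$$(16J+d/\kappa)\,\varepsilon'\,(q+q') .$$
The expected sum of $q$ over all tests is the expected number of completed steps, and likewise for $q'$. Since $1/\kappa=O(J)$, Proposition 5.2 shows that the records disagree by time $t$ with probability at most $CJ^6\varepsilon$.

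When they agree, apply Proposition 4.1(iii) in each epoch, truncating the last one at $t$. As $\|p-p'\|_1=\sum_k\mu^k|u^k-u'^k|$, we obtain $\int_0^t\|p_s-p'_s\|_1\,ds\le15J\varepsilon' t$. When they disagree, this integral is at most $2t$. Take expectations. ∎

**Proof of the upper bound in Theorem 1.1**

Construct $\bar p$ for the horizon $LT$. It has internal regret $r_0\le C\log^4(LT)$ and is $L_0$-stable with $1\le L_0\le C\log^6(LT)$. Let $\theta=L/L_0$. At time $t$ play $\bar p_{\theta t}$, evaluated on the process $s\mapsto X_{s/\theta}$. This is defined on $[0,T]$, since $\theta T\le LT$. The resulting algorithm is $L$-stable and has internal regret at most $r_0/\theta=r_0L_0/L$. ∎

## 6. Extensions

Restarting $L/2$-stable algorithms at fixed dates gives an $L$-stable algorithm. Indeed the payoffs accumulated since a restart differ by at most twice the uniform distance between $S$ and $S'$.

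### 6.1 Unknown horizon

Restart at the dates $2^{2^i}/L$, for $i$ larger than a constant. The bounds for the successive blocks grow geometrically, which gives the following.

**Corollary 6.1.** *There is an $L$-stable algorithm on $[0,\infty)$ with $R_t^e\le C\log^{10}(2+Lt)/L$ for all processes, all $e$ and all $t$.*

### 6.2 Regret on all intervals

The algorithm of Section 5 keeps its past gains as budgets, and reacts less as they grow. This is no longer possible if regret is counted from an arbitrary date. The *interval regret* of an algorithm is the supremum of $R_t^e-R_s^e$ over all processes, all $e$ and all $s\le t\le T$.

**Proposition 6.2.** *For $K\ge3$ and $LT$ large, the least interval regret of an $L$-stable algorithm lies between $c\sqrt{T/L}$ and $C\sqrt{T/L}\,\log^5(LT)$.*

**Proof**

For the lower bound, let $r$ be the interval regret and $\rho=\max(r,1/L)$. Repeat the construction of Proposition 3.2 with phases of equal length $8K\rho$ and $N=\lfloor T/(16K\rho)\rfloor$. The increase over a phase is now at most $K\rho$, so the bounds on the means of $P$ still hold. Since $|g|$ is constant over the phases, one application of stability gives $\int|p^k(X')-p^k(X)||g|\le2L\varepsilon N$. Hence (2) holds, and it implies $r\ge c\sqrt{T/L}$.

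For the upper bound, restart every $T_0=\sqrt{T/L}\,\log^5(LT)$ units of time. In an interval $[s,t]$, the part before the first restart contributes at most $T_0$. The rest consists of at most $T/T_0$ blocks or initial segments of blocks, each contributing at most $C\log^{10}(LT)/L$. ∎

## 7. Comments

The question comes from the contrast between Sections 4 and 5.2 of Sorin (2009). Kwon and Mertikopoulos (2017) extend the first of these comparisons to general regularizers, for external regret.

In discrete time, average internal regret of order $1/\sqrt n$ is classical, see Foster and Vohra (1999), Stoltz and Lugosi (2005), and Blum and Mansour (2007). What Section 2 adds is stability. The stability estimates used for such procedures in games, as in Chen and Peng (2020), compare two consecutive stages of one run rather than two runs.

The closest comparisons of two runs come from differential privacy: see Kearns, Pai, Roth and Ullman (2014) for swap regret with noisy payoffs, and Agarwal and Singh (2017) for external regret. There, payoff sequences are compared stage by stage. A delay of one stage can change every payoff vector by a constant, while it changes the partial sums by at most 1. Such bounds therefore do not give stability in the present sense.

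Several ingredients are borrowed.

- Each level in Section 4 is the least mean squares rule of Widrow and Hoff (1960), and (3) is the energy relation behind its robustness, see Hassibi, Sayed and Kailath (1996).
- The possibility of profiting from a scalar path that is smoother than Brownian motion appears in Vovk (2008). The discontinuity of areas in the uniform norm is a starting point of Lyons (1998).
- Nested time scales are used for swap regret, with a different aim, by Dagan, Daskalakis, Fishelson and Golowich (2024) and by Peng and Rubinstein (2024).
- The function $\Phi$ is a logarithmic barrier, as in Foster, Li, Lykouris, Sridharan and Tardos (2016). The random tests resemble the noisy thresholds described in Dwork and Roth (2014).

Two questions remain open. The first is the exact power of the logarithm in Theorem 1.1. The second is that exponential weights satisfy the stability inequality at each date, and not only on time average. Our lower bounds apply under this stronger requirement, but our upper bounds are proved only for time averages, which is what discretization uses.

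## References

[1] Agarwal N. and K. Singh, (2017) The price of differential privacy for online learning, *Proceedings of ICML*, arXiv:1701.07953.

[2] Blum A. and Y. Mansour, (2007) From external to internal regret, *Journal of Machine Learning Research*, **8**, 1307-1324.

[3] Chen X. and B. Peng, (2020) Hedging in games: faster convergence of external and swap regrets, *Advances in Neural Information Processing Systems*, **33**.

[4] Dagan Y., Daskalakis C., Fishelson M. and N. Golowich, (2024) From external to swap regret 2.0, *Proceedings of STOC*, arXiv:2310.19786.

[5] Dwork C. and A. Roth, (2014) The algorithmic foundations of differential privacy, *Foundations and Trends in Theoretical Computer Science*, **9**, 211-407.

[6] Foster D.J., Li Z., Lykouris T., Sridharan K. and É. Tardos, (2016) Learning in games: robustness of fast convergence, *Advances in Neural Information Processing Systems*, **29**.

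[7] Foster D.P. and R. Vohra, (1999) Regret in the on-line decision problem, *Games and Economic Behavior*, **29**, 7-35.

[8] Hassibi B., Sayed A.H. and T. Kailath, (1996) $H^\infty$ optimality of the LMS algorithm, *IEEE Transactions on Signal Processing*, **44**, 267-280.

[9] Kearns M., Pai M., Roth A. and J. Ullman, (2014) Mechanism design in large games: incentives and privacy, *Proceedings of ITCS*, arXiv:1207.4084.

[10] Kwon J. and P. Mertikopoulos, (2017) A continuous-time approach to online optimization, *Journal of Dynamics and Games*, **4**, 125-148.

[11] Lyons T., (1998) Differential equations driven by rough signals, *Revista Matemática Iberoamericana*, **14**, 215-310.

[12] Peng B. and A. Rubinstein, (2024) Fast swap regret minimization and applications to approximate correlated equilibria, *Proceedings of STOC*, arXiv:2310.19647.

[13] Sorin S., (2009) Exponential weight algorithm in continuous time, *Mathematical Programming*, **116**, 513-528.

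[14] Stoltz G. and G. Lugosi, (2005) Internal regret in on-line portfolio selection, *Machine Learning*, **59**, 125-159.

[15] Vovk V., (2008) Continuous-time trading and the emergence of volatility, *Electronic Communications in Probability*, **13**, 319-324.

[16] Widrow B. and M.E. Hoff, (1960) Adaptive switching circuits, *IRE WESCON Convention Record*, **4**, 96-104.
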